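\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\Width}{\operatorname{Width}}

\title{No Small Symmetric Formula Approximates\\ General Dominance in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
General Dominance (GD) divides the $R^2$ of a linear model among $p$ predictors by averaging over all sub-models. Relative Weights, the Green--Carroll--DeSarbo measure and its doubly stochastic corrections replace this average with a few matrix operations. We show that no refinement of this kind can track GD on all data. Our lower bounds concern \emph{symmetric formulas}, that is, computations whose steps are permuted along with the predictors. All the measures above are of this type. For every $\varepsilon>0$ and all large $p$, we construct one data set in which GD gives at least $1-\varepsilon$ to a group of predictors, whereas every symmetric formula that has fewer than $2^{p^c}$ steps and returns a nonnegative decomposition of $R^2$ gives that group at most $\varepsilon$. Here $c>0$ is a small absolute constant, and no complexity assumption is used. The same obstruction prevents a column-by-column approximation of the GD-based reallocation matrix. Conversely, if the condition number is at most $\kappa$, an explicit formula of size $p^{O(\sqrt\kappa\log(2\kappa/\varepsilon))}$ has total absolute error at most $\varepsilon$ for every response. For large $p$, the exponent of any symmetric formula with this guarantee must grow as a power of $\kappa$ at fixed $\varepsilon$, and as $\log(1/\varepsilon)$ at fixed $\kappa>1$.
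\end{abstract}

\section{Introduction}

Relative importance (RI) analysis asks how the explained variance of a response should be shared among correlated predictors. The usual benchmark is General Dominance (GD)~\citep{budescu}, the Shapley value of the game that assigns to each sub-model its $R^2$. Since GD involves $2^p-1$ sub-models, a long line of work has looked for a formula to use in its place.

The best-known candidates are the Orthogonalization-Reallocation Measures (ORMs). They include importance weights~\citep{johnson66}, the Green--Carroll--DeSarbo measure (GCD)~\citep{green} and Relative Weights (RW)~\citep{johnson00}. Their derivations have been disputed~\citep{thomas}, but they agree well with GD in simulations with up to ten predictors~\citep{cc25}. Chang and Chen~\citep{cc25,cc26} trace their errors to two defects, an a priori bias in GCD and a leveling problem in RW. In~\citep{cc26} they remove the first by Sinkhorn--Knopp scaling or alternating projections, and describe the second under compound symmetry as a departure from the GD-based reallocation matrix, GDA. They leave open a correction for arbitrary correlation structures.

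This raises a question about the whole approach. One could rescale the predictors, change the orthogonalization, iterate a correction, or switch between measures according to diagnostics. Can some combination of such repairs come close to GD on all data?

Existing complexity results do not decide this. Exact Shapley values are \#P-hard for some games~\citep{deng}, but GD can be approximated in polynomial time by sampling predictor orders~\citep{castro,bell}. The difference is that sampling puts the predictors in an arbitrary order, whereas an ORM based on Johnson's transformation treats them alike at every step. Computations with the latter property are known as symmetric circuits~\citep{anderson}. Building on the graphs of Cai, F\"urer and Immerman~\citep{cfi}, Dawar and Wilsenach~\citep{dw} proved that such circuits need exponential size to compute the permanent. Atserias and Dawar~\citep{atserias} obtained related inapproximability results for combinatorial optimization. We bring this method to regression, where we know of no earlier lower bound of the kind. There are three contributions:

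\begin{itemize}
\item We show that, in the worst case, a symmetric formula of polynomial size can do essentially no better than a trivial guess at GD. A single data set defeats all such formulas, and indeed all those of size below $2^{p^c}$ (Theorem~\ref{thm:main}).
\item We draw two consequences for the ORM framework. No small symmetric formula approximates every column of GDA for all correlation matrices. For small symmetric formulas that are quadratic in the response, the error under the uniform response model of~\citep{cc26} can stay above a small positive constant as $p\to\infty$ (Corollaries~\ref{cor:gda} and~\ref{cor:average}).
\item We give a formula that approximates GD to any accuracy when the condition number is bounded, and we bound the cost of every symmetric alternative from below. For large $p$, the best exponent of $p$ lies between two powers of the condition number and is of exact order $\log(1/\varepsilon)$ in the accuracy. Exact symmetric computation costs $2^{\Theta(p)}$, however weak the correlations (Theorems~\ref{thm:upper} and~\ref{thm:accuracy}, Corollary~\ref{cor:rates}).
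\end{itemize}

Section~\ref{sec:measures} defines the measures and the class of formulas. Section~\ref{sec:results} states the results and their practical meaning, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the appendix.

\section{Relative Importance Measures}\label{sec:measures}

The predictors $X=[x_1,\ldots,x_p]$ and the response $y$ are centered and have unit norm, and $X$ has full column rank. Write $P=\{1,\ldots,p\}$, $\Sigma=X^\top X$ and $r=X^\top y$. We call $(\Sigma,r)$ a \emph{data set}. Every positive-definite correlation matrix $\Sigma$ and vector $r$ with $r^\top\Sigma^{-1}r\le1$ arise in this way. The eigenvalues of $\Sigma$ are $\lambda_1\ge\cdots\ge\lambda_p$, and $\cond(\Sigma)=\lambda_1/\lambda_p$.

\subsection{General Dominance}

For $S\subseteq P$, let $R_S^2=r_S^\top\Sigma_S^{-1}r_S$, and let $R^2=R_P^2$. The GD of $x_i$ is
\[
D_i=\frac1p\sum_{S\subseteq P\setminus\{i\}}\binom{p-1}{|S|}^{-1}\bigl(R^2_{S\cup\{i\}}-R^2_S\bigr).
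\]
Equivalently, let the predictors enter the model at independent uniform times in $[0,1]$. Then $D_i$ is the expected increase in $R^2$ when $x_i$ enters. For a vector $\varphi$ and $G\subseteq P$, we write $\varphi(G)=\sum_{i\in G}\varphi_i$.

We measure error by $\|\varphi-D\|_1$. The zero vector has error at most $1$, and every nonnegative decomposition of $R^2$ has error at most $2$.

\subsection{Orthogonalization-Reallocation Measures}

Let $Z=X\Sigma^{-1/2}$ be Johnson's minimal transformation. Given a nonnegative matrix $A$ with unit column-sums, the corresponding ORM assigns $\sum_j a_{ij}(z_j^\top y)^2$ to $x_i$. Importance weights use $A=I_p$. RW uses $a_{ij}=(\Sigma^{1/2})_{ij}^2$, and GCD uses $a_{ij}=(\Sigma^{-1/2})_{ij}^2/(\Sigma^{-1})_{jj}$.

The measure GCD-SK alternately normalizes the columns and rows of the last matrix. The measure GCD-MAP alternately projects them onto the probability simplex~\citep{cc26}. The benchmark reallocation has as its entry $\mathrm{GDA}_{ij}$ the GD of $x_i$ for the response $z_j$.

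\subsection{Symmetric Formulas}

A \emph{formula} on $p$ predictors is a finite directed acyclic graph whose nodes take real values. There is one input node for each $\Sigma_{ij}$ and each $r_i$. Arcs carry tags, which distinguish, for example, a numerator from a denominator. Every other node applies an attached function to the multiset of (tag, value) pairs on its incoming arcs. These functions are arbitrary. The \emph{size} is the number of nodes.

The formula is \emph{symmetric} if the group of permutations of $P$ acts on its nodes, preserves arcs, tags and attached functions, and permutes the inputs in the natural way. A measure is computed by output nodes $h_i$ with $\pi h_i=h_{\pi i}$. A reallocation rule is computed from $\Sigma$ alone by output nodes $h_{ij}$ with $\pi h_{ij}=h_{\pi i,\pi j}$.

The \emph{width} is the largest number of nodes in one orbit of the action. It never exceeds the size, and it places no limit on the number of iterations. Apart from the freedom in the attached functions, these are the symmetric circuits and the orbit size of~\citep{dw}. We write
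\[
\cF_{p,k}=\Bigl\{\text{pointwise limits of symmetric formulas of width less than }\tbinom pk\Bigr\}.
\]

\begin{proposition}[Existing measures]\label{prop:existing}
Importance weights, RW, GCD, GCD-SK and GCD-MAP, with any number of iterations, have symmetric formulas of width at most $p^3$. So does any measure built from $\Sigma$ and $r$ by matrix products, transposes, entrywise functions, functions of symmetric matrices and symmetric functions of rows, columns or spectra. For $p\ge30$, these measures and their pointwise limits lie in $\cF_{p,4}$.
\end{proposition}

The proof is in Appendix~\ref{app:existing}. The proposition covers ridge paths and rules that choose a measure according to $\lambda_1$ or the Variance Inflation Factors (VIFs). A formula that also uses every sub-model with at most $s$ predictors has width $p^{s+O(1)}$.

\section{The Symmetry Barrier and the Cost of Overcoming It}\label{sec:results}

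\subsection{Characterization of the Worst Case}

\begin{theorem}[One data set defeats all small formulas]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $k,L\ge2$ and $p\ge(kL)^C$ be integers. Then there are a data set on $p$ predictors with $\cond(\Sigma)\le(kL)^C$ and disjoint groups $G_1,\ldots,G_L\subseteq P$ such that
\[
D(G_1)\ge1-\frac1L,
\]
whereas every measure $\varphi\in\cF_{p,k}$ satisfies
\[
\varphi(G_1)=\varphi(G_2)=\cdots=\varphi(G_L).
\]
In particular, $\|\varphi-D\|_1\ge1-2/L$. If $\varphi$ is nonnegative and sums to $R^2$, then $\varphi(G_1)\le1/L$ and $\|\varphi-D\|_1\ge2-4/L$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. As $L$ grows, both error bounds approach the trivial upper bounds of Section~\ref{sec:measures}. Taking $k=\lfloor p^{1/C}/L\rfloor$ shows that, for large $p$, the conclusion holds for every symmetric formula of size below $2^{p^c}$, where $c=1/(2C)$.

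The construction has three parts. First, the correlations within each group encode a parity that formulas of small width cannot read, as in~\citep{cfi}. Second, a random choice of predictors breaks the symmetry that hides this parity. Using Berkowitz's slice functions~\citep{berkowitz}, we arrange for a monotone Boolean expression in random bits to read it. Third, we make the $R^2$ of a random sub-model evaluate that expression. When predictors enter in random order, $G_1$ therefore explains the response slightly before the other groups would, and it takes almost all the credit.

The third part is the main difficulty. The expression reads each random bit many times, but one predictor adds only one dimension to a sub-model. We represent a bit by the fluctuation in the number of predictors present from a large block, and this fluctuation supplies many dimensions at once. The device adapts span programs and their witnesses~\citep{kw,reichardt} and ramp secret sharing~\citep{blakley}.

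\subsection{Consequences for Reallocation}

A natural goal for a general correction of leveling is to bring each column of the reallocation matrix close to that of GDA. Small symmetric formulas cannot achieve it.

\begin{corollary}[The benchmark reallocation]\label{cor:gda}
Under the conditions of Theorem~\ref{thm:main}, there are a correlation matrix with $\cond(\Sigma)\le(kL)^C$, an index $j$ and a group $G$ such that
\[
\sum_{i\in G}\mathrm{GDA}_{ij}\ge1-\frac2L,
\qquad
\sum_{i\in G}a_{ij}\le\frac1L
\]
for every reallocation rule $A\in\cF_{p,k}$ that is nonnegative with unit column-sums.
\end{corollary}

Theorem~\ref{thm:main} uses a specially chosen response. A smaller error remains under the model of~\citep{cc26}, in which $r=\Sigma^{1/2}u$ and $u$ is uniform on the unit sphere. Call a measure \emph{quadratic} if, for each $\Sigma$, every $\varphi_i$ is a quadratic form in $r$. An ORM is quadratic whenever its orthogonalization and reallocation do not depend on the response.

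\begin{corollary}[Uniformly distributed responses]\label{cor:average}
There is an absolute constant $C'$ such that, for $k\ge2$ and $p\ge k^{C'}$, some correlation matrix with $\cond(\Sigma)\le k^{C'}$ satisfies
\[
\E_u\|\varphi-D\|_1\ge k^{-C'}
\]
for every quadratic measure $\varphi\in\cF_{p,k}$.
\end{corollary}

The proofs are in Appendix~\ref{app:corollaries}. The expected root mean square error is at least $1/p$ times this bound. Relative to the mean importance $1/p$, it therefore does not vanish as $p\to\infty$ with $k$ fixed.

\subsection{Approximation under a Bounded Condition Number}

The condition number in Theorem~\ref{thm:main} grows with $k$. We now show that it must. Given $\kappa>1$ and $0<\varepsilon<1$, put
\[
\theta=\frac{\varepsilon}{7\kappa^2},
\qquad
d=\Bigl\lceil\frac{\sqrt\kappa}{2}\log\frac{14\kappa^2}{\varepsilon}\Bigr\rceil.
\]
The Chebyshev construction gives a polynomial $f$ of degree at most $d$ such that
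\begin{equation}\label{eq:cheb}
|xf(x)-1|\le2\Bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Bigr)^{d+1}\le\theta
\qquad\text{for }x\in[\lambda_p,\kappa\lambda_p];
\end{equation}
see~\citep{saad}. For $i\in S$ and $S'=S\setminus\{i\}$, define
\begin{equation}\label{eq:increment}
\widehat\Delta_i(S)=\bigl(f(\Sigma_S)r_S\bigr)_i^2\,
\bigl(1-\Sigma_{iS'}f(\Sigma_{S'})\Sigma_{S'i}\bigr).
\end{equation}
Expand the matrix products in $\widehat\Delta_i(P)$ as sums over tuples of indices, and divide each term by the number of distinct indices in it, counting $i$. Call the result $\widehat D_i$. This is Harsanyi's rule of equal division~\citep{harsanyi} applied to a polynomial approximation of the increment.

\begin{theorem}[A formula with a uniform guarantee]\label{thm:upper}
The measure $\widehat D$ is quadratic and has a symmetric formula of width at most $p^{3d+2}$ and size $p^{O(d)}$, for $p\ge2$. If $\cond(\Sigma)\le\kappa$, then for every response $\widehat D$ is nonnegative and
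\[
\|\widehat D-D\|_1\le\varepsilon R^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The dependence of $d$ on $\varepsilon$ is the best possible, even when the predictors are almost orthogonal.

\begin{theorem}[The cost of accuracy]\label{thm:accuracy}
There is an absolute constant $C''$, and for each $\kappa>1$ a constant $C_\kappa$, with the following property. If $k\ge2$ and $p\ge C''k$, then every measure $\varphi\in\cF_{p,k}$ has $\|\varphi-D\|_1\ge e^{-C_\kappa k}$ on some data set with $\cond(\Sigma)\le\kappa$.
\end{theorem}

The proof is in Appendix~\ref{app:accuracy}. To combine the three theorems, let $\Width(p,\kappa,\varepsilon)$ be the least width of a symmetric formula that has $\|\varphi-D\|_1\le\varepsilon$ on all data sets with $\cond(\Sigma)\le\kappa$.

\begin{corollary}[The cost of replacing GD]\label{cor:rates}
There is an absolute constant $c>0$ such that the following hold.
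\begin{enumerate}
\item For each $0<\varepsilon<1$ there is $\kappa_0$ such that, for $\kappa_0\le\kappa\le p$,
\[
p^{\kappa^c}\le\Width(p,\kappa,\varepsilon)\le p^{4\sqrt\kappa\log\kappa}.
\]
\item For each $\kappa>1$, all sufficiently small $\varepsilon>0$ and all $p\ge p_0(\kappa,\varepsilon)$,
\[
\Width(p,\kappa,\varepsilon)=p^{\Theta(\log(1/\varepsilon))},
\]
with implied constants depending only on $\kappa$.
\item For each $\kappa>1$ and all large $p$, $\;2^{cp}\le\Width(p,\kappa,0)\le p^32^p$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:rates}.

\subsection{Practical Guidelines}

The results bear on guarantees for large $p$. They suggest two guidelines.
\begin{enumerate}
\item Small values of $\lambda_1/\sqrt p$ and $\mathrm{VIF}_{\max}/p$ do not certify agreement with GD. For fixed $k$ and $L$, both tend to zero on the data sets of Theorem~\ref{thm:main}. This is consistent with~\citep{cc26}, where these diagnostics are offered as empirical summaries for $p\le10$.
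\item When a guarantee is needed without an assumption on $\Sigma$, predictor orders should be sampled. The increment of $x_i$ lies in $[0,1]$, so its variance is at most $D_i$. An average over $B$ independent orders thus has expected error at most $\sum_i\sqrt{D_i/B}\le\sqrt{p/B}$. Each order costs $O(p^3)$ operations~\citep{bell}.
\end{enumerate}

\section{Discussion and Conclusion}\label{sec:discussion}

An ORM can be repaired one defect at a time, and the repairs can be useful. However, as long as the result is a symmetric formula of polynomial width, there are data on which it misassigns almost all of the explained variance. A bound on the condition number restores a uniform guarantee, at a price that no symmetric formula can avoid. Sampling escapes the lower bound because each of its runs treats the predictors unequally.

The scope of the lower bounds should be kept in view. The exponent $C$ is large, and the examples are engineered so that the predictors have very small marginal correlations with the response. They say nothing about typical data with ten predictors. They also contain exact ties, although for a continuous measure the failure extends to a neighborhood of each example. Deterministic algorithms that exploit the order in which the predictors are listed are not covered.

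Two questions remain. One is the correct power of $\kappa$ in Corollary~\ref{cor:rates}. The other is whether, for each fixed accuracy, polynomial width suffices for all $\Sigma$ when the error is averaged over uniform responses. For quadratic measures, Corollary~\ref{cor:average} shows that the exponent would have to grow as a power of $1/\varepsilon$.

\appendix
\section{Technical Derivations and Proofs}

\subsection{Proof of Proposition~\ref{prop:existing}}\label{app:existing}

\begin{proof}
A matrix product uses one node for each product of two entries and one for each sum. These nodes are indexed by at most three predictors. Transposes, entrywise functions and symmetric functions of rows or columns use at most two indices.

The traces of the first $p$ powers of a symmetric matrix determine its spectrum. A function of the matrix is therefore a polynomial in it whose coefficients are functions of these traces. This gives $\Sigma^{\pm1/2}$, and hence the three uncorrected measures.

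Normalization divides a row or column by its sum. Projection onto the simplex replaces each entry $a$ by $\max(a+t,0)$, where $t$ is a symmetric function of that row or column. Composing these steps creates no orbit larger than $p^3$. Finally, $p^3<\binom p4$ for $p\ge30$.
\end{proof}

\subsection{Indistinguishable Data Sets}\label{app:twist}

This subsection adapts the arguments of~\citep{cfi,anderson,dw}. We use the following theorem on permutation groups~\citep[Theorem 5.2B]{dm}. \emph{If $p>8$ and $1\le k\le p/4$, every subgroup of the symmetric group on $p$ points with index less than $\binom pk$ contains all even permutations that fix pointwise some set of fewer than $k$ points.}

Call a connected graph \emph{$k$-robust} if deleting any set of at most $2k$ vertices leaves a component with more than half of the original vertices. For every $k\ge2$ there is a connected simple $4$-regular graph $H_k$ on $n$ vertices, with $6\le n=O(k)$, such that
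\begin{equation}\label{eq:expander}
\text{deleting at most $2k+2$ vertices leaves a component with more than $2n/3$ vertices.}
\end{equation}
Indeed, for all large $n$ there are simple $4$-regular graphs with edge expansion at least an absolute constant $h>0$~\citep{bollobas}. Suppose that $n\ge3(k+1)$ and \eqref{eq:expander} fails. Then some union of the remaining components has between $n/3$ and $2n/3$ vertices. All edges leaving it end at deleted vertices, so $hn/3\le4(2k+2)$. A sufficiently large multiple $n$ of $k$ excludes this.

Let $\mathcal H$ be a disjoint union of $k$-robust graphs whose degrees are $1$ or $4$. For a vertex $v$, let $\Omega_v$ be the group of even-weight binary vectors indexed by the edges at $v$. Thus $|\Omega_v|$ is $1$ or $8$. Binary arithmetic is modulo $2$. Put $\Gamma=\prod_v\Omega_v$, and for $\gamma\in\Gamma$ and an edge $e=uv$ let
\[
(\partial\gamma)_e=\gamma_u(e)+\gamma_v(e).
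\]

A \emph{twist} is a binary vector $\sigma$ indexed by the edges of $\mathcal H$. Consider a set of predictors, some of which are \emph{attached} to vertices. Those attached to $v$ are the triples $(v,\alpha,j)$, where $\alpha\in\Omega_v$ and $j$ runs over a set of labels. The element $\gamma$ sends $(v,\alpha,j)$ to $(v,\alpha+\gamma_v,j)$ and fixes the unattached predictors. This permutation is even, because a nonzero translation of $\Omega_v$ is a product of four transpositions.

A \emph{twisted family} consists of data sets $(\Sigma^\sigma,r)$ on these predictors such that
\begin{itemize}
\item[(T1)] $\Sigma^{\sigma+\partial\gamma}_{\gamma i,\gamma j}=\Sigma^\sigma_{ij}$ and $r_{\gamma i}=r_i$;
\item[(T2)] $\Sigma^\sigma_{ij}$ does not depend on $\sigma_e$ unless $i$ and $j$ are attached to the two ends of $e$.
\end{itemize}

\begin{lemma}\label{lem:twist}
Let $p>8$ and $2\le k\le p/4$. Evaluate a symmetric formula of width less than $\binom pk$ on a twisted family with $p$ predictors. The multiset of values on each $\Gamma$-orbit of nodes does not depend on $\sigma$.
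\end{lemma}

\begin{proof}
Write $\val(h,\sigma)$ for the value of node $h$. Symmetry and (T1) give
\begin{equation}\label{eq:equivariance}
\val(h,\sigma)=\val(\gamma h,\sigma+\partial\gamma).
\end{equation}
The stabilizer of $h$ has index less than $\binom pk$. By the theorem quoted above, there is a set $\supp(h)$ of at most $k$ vertices such that every $\gamma$ vanishing on $\supp(h)$ fixes $h$. Since $\Gamma$ is abelian, we may use the same set throughout a $\Gamma$-orbit. For an input node, we use the vertices to which its indices are attached.

Let $Y$ be a set of at most $2k$ vertices. Call an edge in a component $H$ of $\mathcal H$ \emph{$Y$-free} if it lies in the large component of $H-Y$. Such an edge is also free for every subset of $Y$. If $e$ and $f$ are $Y$-free edges of the same $H$, then
\begin{equation}\label{eq:move}
\partial\gamma=1_e+1_f\quad\text{for some $\gamma$ vanishing on $Y$.}
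\end{equation}
To see this, join $e$ to $f$ by a sequence of adjacent edges in the large component. For each consecutive pair, add the indicator of that pair to $\gamma$ at their common vertex. The resulting sum telescopes.

We prove by induction through the formula that
\begin{equation}\label{eq:claim}
\val(h,\sigma+1_e)=\val(h,\sigma)
\quad\text{for all $\sigma$, whenever $e$ is $\supp(h)$-free.}
\end{equation}
For inputs this follows from (T2). For any other node $h$, the subgroup vanishing on $Y=\supp(h)$ fixes $h$ and permutes its incoming arcs, preserving tags. Take one orbit of these arcs. Their tails have a common support $Y'$. Choose a $(Y\cup Y')$-free edge $f$ in the component of $\mathcal H$ containing $e$, and take $\gamma$ from \eqref{eq:move}. For each such tail $h'$, Eq.~\eqref{eq:equivariance} and the induction hypothesis give
\begin{equation}\label{eq:match}
\val(h',\sigma+1_e)=\val(\gamma h',\sigma+1_f)=\val(\gamma h',\sigma).
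\end{equation}
As $\gamma$ permutes the orbit, the multiset entering $h$ is unchanged. This proves \eqref{eq:claim}.

Finally, let $h$ be any node and $e$ any edge. Choose a $\supp(h)$-free edge $f$ in the component containing $e$, and apply \eqref{eq:move} with $Y=\varnothing$. Then \eqref{eq:match} holds throughout the $\Gamma$-orbit of $h$. Changing one coordinate of $\sigma$ therefore preserves the multiset of values on that orbit.
\end{proof}

It follows that the total importance of a $\Gamma$-invariant group of predictors does not depend on $\sigma$. This equality passes to pointwise limits, so it holds throughout $\cF_{p,k}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Here ``polynomial'' means at most an absolute power of $kL$. Let $\Th_K$ be the Boolean function that is true when at least $K$ of its inputs are true. Valiant~\citep{valiant} proved that majority has an AND--OR expression whose number of leaves is polynomial in the number of inputs. Fixing some inputs gives the same for every nonconstant $\Th_K$.

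\paragraph{Step 1: Reading the parity with random switches.}
Take $H_k$, with $n$ vertices and edge set $E$, and a twist $\sigma$. Put $K=n^2$ and $T=56n^3$. For each vertex $v$ and $1\le\ell\le T$, the \emph{cell} $(v,\ell)$ contains eight \emph{switches} $(v,\alpha,\ell)$, $\alpha\in\Omega_v$. The switches are on independently with probability $q$, where
\[
1-(1-q)^8=\frac K{nT}=\frac1{56n^2}.
\]
Thus $1/(448n^2)\le q\le1/(56n^2)$. We use two kinds of \emph{signal}:
\begin{itemize}
\item $O_{v\ell}$ is true if the cell $(v,\ell)$ is occupied, meaning that one of its switches is on;
\item for $e=uv$ and a bit $b$, $I_{e\ell\ell'b}$ is true if there are on switches $(u,\alpha,\ell)$ and $(v,\alpha',\ell')$ with $\alpha(e)+\alpha'(e)+\sigma_e=b$.
\end{itemize}
Let $F_{v\ell}$ be $\Th_K$ applied to all signals $O$ other than $O_{v1},\ldots,O_{v,\ell-1}$. Set
\[
Y_{\{e\},b}=\bigvee_{\ell,\ell'}\bigl(F_{u\ell}\wedge F_{v\ell'}\wedge I_{e\ell\ell'b}\bigr).
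\]
Split any larger edge set $E'$ into nearly equal parts $E_1,E_2$, and define recursively
\[
Y_{E',b}=(Y_{E_1,0}\wedge Y_{E_2,b})\vee(Y_{E_1,1}\wedge Y_{E_2,1+b}).
\]
The expression $Y_{E,0}$ contains $O(n^2)$ occurrences of the single-edge expressions. Hence
\[
\Phi=\Th_{K+1}(O)\vee\bigl(\Th_K(O)\wedge Y_{E,0}\bigr)
\]
is an AND--OR expression in the signals with polynomially many leaves.

Condition on exactly $K$ cells being occupied. The probability that some vertex has no occupied cell is at most $n(1-1/n)^K\le ne^{-n}\le1/8$. The probability that some cell has two on switches is at most $7qK\le1/8$.

Suppose that neither happens. The expression $F_{v\ell}$ is true exactly when no earlier cell at $v$ is occupied. Let $\alpha_v$ belong to the on switch in the first occupied cell at $v$. Then $Y_{\{e\},b}$ is true exactly when $b=\alpha_u(e)+\alpha_v(e)+\sigma_e$. Each $\alpha_v$ has even weight, so these bits sum to $\sum_e\sigma_e$. Thus $\Phi$ is true exactly when $\sigma$ has even weight.

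The number of occupied cells is binomial with mode $K$. Let $\pi_=$ and $\pi_>$ be the probabilities that it equals and exceeds $K$. Then $\pi_=\ge1/(nT+1)$. With $\pi_0=\pi_>+\pi_=/2$ and $\tau=\pi_=/4$, we have shown that
\[
\Pr(\Phi)\ge\pi_0+\tau\quad\text{for even }\sigma,
\qquad
\Pr(\Phi)\le\pi_0-\tau\quad\text{for odd }\sigma.
\]
Take $M=\lceil L^2/\tau^2\rceil$ independent copies of this construction. Let $\Psi$ be true when at least $\pi_0M$ copies of $\Phi$ are true. By Chebyshev's inequality,
\begin{equation}\label{eq:psi}
\Pr(\Psi)\ge1-\frac1{4L^2}\ \text{ if all $M$ twists are even},
\qquad
\Pr(\Psi)\le\frac1{4L^2}\ \text{ if all are odd}.
\end{equation}
As an AND--OR expression in the signals, $\Psi$ does not depend on the twists. Its number $m$ of leaves is polynomial.

\paragraph{Step 2: A network.}
Represent $\Psi$ by a network with a source and a sink, using series connection for AND and parallel connection for OR. There is one link for each leaf $\mu\in\{1,\ldots,m\}$. Replace it as follows.
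\begin{itemize}
\item For a leaf $O_{v\ell}$, use eight parallel links, one for each switch of the cell.
\item For a leaf $I_{e\ell\ell'b}$ with $e=uv$, add two new nodes numbered $0$ and $1$. The switch $(u,\alpha,\ell)$ has a link from the old tail to node $\alpha(e)$. The switch $(v,\alpha',\ell')$ has a link from node $\alpha'(e)+\sigma_e+b$ to the old head.
\end{itemize}
Ignoring directions, the links of the on switches connect the source to the sink exactly when $\Psi$ is true.

Take $L$ such networks, sharing only the source and sink. Let $\mathcal H$ be the union of the $LM$ underlying graphs. All network nodes other than the source and sink are called \emph{inner}. A switch $s$ has at most one link in leaf $\mu$ of its own network. Let $\nu_{s\mu}$ be the incidence vector of that link, with $+1$ at its head and $-1$ at its tail. Put $\nu_{s\mu}=0$ if there is no such link.

Choose a polynomial integer $J\ge16$ that bounds $L$, $m$, $1/q$ and the total numbers of switches, links and nodes. Put $N=J^{10}$.

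\paragraph{Step 3: A block of predictors for each switch.}
Give each switch $s$ the $N$ predictors $(s,j)$, $1\le j\le N$. Let $G_g$ consist of the predictors of network $g$. Let $S$ be the set of predictors that have entered by time $1/L$, and call these predictors \emph{present}.

The number present in a block is binomial with parameters $N$ and $1/L$. Its largest point probability $\xi$ is at most the reciprocal of its standard deviation, so $\xi\le\sqrt{2L/N}\le J^{-4}$. Let $d$ be the least integer that this count exceeds with probability at most $q$. From now on, a switch is \emph{on} if its count exceeds $d$.

The switches are independent, and each is on with a probability in $[q-\xi,q]$. We have $d\ge1$ because $1-\xi>q$. We have $d+m\le N$ because the count is at least $d+m$ with probability at least $q-m\xi>0$.

We next choose a $(d+m)\times N$ matrix $W$, with top block $U$ of $d$ rows and bottom block $V$ of $m$ rows. A switch determines a square matrix in two cases.
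\begin{itemize}
\item If its count is at most $d$, extend its present indices to $d$ indices by a fixed rule and take those columns of $U$.
\item If its count is at least $d+m$, take the first $d+m$ present columns of $W$.
\end{itemize}
Call the switch \emph{regular} if one of these cases applies and the square matrix has an inverse of norm at most $N^2$.

Suppose first that $W$ has independent standard normal entries. In a square Gaussian matrix of order at most $N$, the distance from a column to the span of the others is distributed as the absolute value of a standard normal variable. All these distances are at least $N^{-3/2}$, except with probability at most $N^{-1/2}$. Their reciprocals are the row norms of the inverse, whose norm is then at most $N^2$.

By Markov's inequality, with probability at least $1/2$ over $W$, the probability over $S$ that some switch fails the norm test is at most $2JN^{-1/2}$. Also, $\Pr(\|W\|_F>2N)\le1/4$, and the probability that some column $U_j$ has norm below $N^{-2}$ is at most $1/N$. We can therefore fix one $W$, independent of $\sigma$, with
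\begin{equation}\label{eq:W}
\|W\|_F\le2N,\qquad
\min_j\|U_j\|\ge N^{-2},\qquad
\Pr_S(\text{some switch is not regular})\le Jm\xi+2JN^{-1/2}.
\end{equation}

\paragraph{Step 4: The data sets.}
For the predictor $(s,j)$, put
\[
f_{sj}=\sum_{\mu=1}^m V_{\mu j}\,\nu_{s\mu}.
\]
Let $a_{sj}$ be the sink coordinate of $f_{sj}$. Let $B$ be the matrix whose column $(s,j)$ consists of the inner coordinates of $f_{sj}$, followed by $U_j$ placed in $d$ coordinates reserved for $s$. Put
\[
\delta^2=N^{-10},\qquad\eta=N^{-16},\qquad\Theta=B^\top B+\eta I.
\]
Before normalization, the Gram matrix of the response and the predictors is
\begin{equation}\label{eq:gram}
\begin{pmatrix}1&\delta a^\top\\ \delta a&\Theta+\delta^2aa^\top\end{pmatrix}
=
\begin{pmatrix}1&0\\ \delta a&I\end{pmatrix}
\begin{pmatrix}1&0\\0&\Theta\end{pmatrix}
\begin{pmatrix}1&\delta a^\top\\0&I\end{pmatrix}.
\end{equation}
Normalize it to unit diagonal. Then add predictors uncorrelated with everything until there are $p$ in all. Neither operation changes the $R^2$ of a sub-model. Denote the result by $(\Sigma^\sigma,r)$.

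There are at most $JN$ predictors before padding, and $\|f_{sj}\|^2\le8JN^2$ by \eqref{eq:W}. Hence $\|a\|^2\le N^4$ and $\eta I\preceq\Theta\preceq N^5I$. The outer factors in \eqref{eq:gram} and their inverses have norm at most $2$, so \eqref{eq:gram} has condition number at most $16N^{21}$.

Normalization at most squares a condition number. Padding does not increase it, because $1$ lies between the extreme eigenvalues of a correlation matrix. The joint correlation matrix of the response and predictors thus has condition number at most $N^{43}$, and so does $\Sigma^\sigma$. Since $\Theta_{ii}\ge N^{-4}$, we also have
\begin{equation}\label{eq:small-r}
\|r\|^2\le\delta^2\|a\|^2N^4\le N^{-2}.
\end{equation}
Choose $C\ge2$ so that $(kL)^C\ge N^{43}$.

These data sets form a twisted family, with $(s,j)$ attached to the vertex of $s$. Indeed, the coordinates of $\nu_{s\mu}$ at the old network nodes depend on $s$ only through its cell, and do not depend on $\sigma$. The new nodes contribute to $\langle\nu_{s\mu},\nu_{s'\mu'}\rangle$ only when both links belong to the same leaf $I_{e\ell\ell'b}$ of the same network. If $s$ and $s'$ carry the vectors $\alpha$ and $\alpha'$, that contribution is
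\[
\begin{cases}
\mathbf 1\{\alpha(e)=\alpha'(e)\}&\text{if $s,s'$ are at the same end of $e$},\\
-\mathbf 1\{\alpha(e)+\alpha'(e)+\sigma_e=b\}&\text{if they are at opposite ends}.
\end{cases}
\]
The reserved coordinates contribute $\mathbf 1\{s=s'\}\langle U_j,U_{j'}\rangle$ to $\Theta$. All these quantities satisfy (T1) and (T2). The vector $a$ and the diagonal of $\Theta$ depend on neither $\alpha$ nor $\sigma$, so normalization preserves both properties.

Let $\sigma^*$ be zero on the $M$ graphs of the first network and have exactly one nonzero entry on each remaining graph. The data set of the theorem is $(\Sigma^{\sigma^*},r)$. At $\sigma=0$, interchanging two groups preserves the data, so every $\varphi\in\cF_{p,k}$ gives the groups equal totals. By Lemma~\ref{lem:twist}, it gives them equal totals at $\sigma^*$ as well.

\paragraph{Step 5: The fit of a random sub-model.}
The matrix $\Theta$ is block diagonal with respect to the groups. For any sub-model $S$, write $S_g=S\cap G_g$. The Sherman--Morrison formula gives
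\begin{equation}\label{eq:Q}
R_S^2=\frac{Q}{1+Q},\qquad
Q=\sum_{g=1}^LQ_g,\qquad
Q_g=\delta^2a_{S_g}^\top\Theta_{S_g}^{-1}a_{S_g}.
\end{equation}
Each $Q_g$ is nondecreasing in $S_g$.

Return to the random set $S$ and the twist $\sigma^*$. Let $\mathcal E$ be the event that all switches are regular, $\Psi$ is true in the first network, and $\Psi$ is false in all the others. The law of the switches is within total variation distance $J\xi$ of the law in Step 1. By \eqref{eq:psi} and \eqref{eq:W},
\[
1-\Pr(\mathcal E)\le\frac1{4L}+J\xi+Jm\xi+2JN^{-1/2}
\le\frac1{4L}+\frac4{J^2}\le\frac1{2L}.
\]
We claim that
\begin{equation}\label{eq:race}
Q_1\ge N\quad\text{and}\quad\sum_{g\ge2}Q_g\le\frac1N
\qquad\text{on }\mathcal E.
\end{equation}

In the first network, choose a simple path of on links from the source to the sink. Record its unit flow in vectors $t_s\in\{0,\pm1\}^m$, so that
\[
\sum_{s,\mu}t_{s\mu}\nu_{s\mu}=1_{\mathrm{sink}}-1_{\mathrm{source}},
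\qquad\sum_s\|t_s\|^2\le J.
\]
For each on switch, regularity gives a vector $w_s$ supported on its present indices with $Uw_s=0$, $Vw_s=t_s$ and $\|w_s\|\le N^2\|t_s\|$. Together these form a vector $w$ supported on $S_1$ with $Bw=0$, $a^\top w=1$ and $\|w\|^2\le N^5$. By the Cauchy--Schwarz inequality,
\[
Q_1\ge\frac{\delta^2(a^\top w)^2}{w^\top\Theta w}
\ge\frac{\delta^2}{\eta N^5}=N.
\]

In a network $g\ge2$, let $\psi$ be the indicator of the nodes not connected to the source by on links. It is $0$ at the source and $1$ at the sink. Now put $t_{s\mu}=\langle\psi,\nu_{s\mu}\rangle$. Then $\sum_s\|t_s\|^2\le J$, and $t_s=0$ for every on switch.

Put $\omega_s=0$ for the on switches. For each off switch, regularity gives $\omega_s\in\mathbb R^d$ with
\[
\langle\omega_s,U_j\rangle=\langle t_s,V_j\rangle
\quad\text{for all present }j,
\qquad\|\omega_s\|\le2N^3\|t_s\|.
\]
Every present predictor of this group then satisfies
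\[
a_{sj}+\langle\psi_{\mathrm{inner}},(f_{sj})_{\mathrm{inner}}\rangle
=\langle\psi,f_{sj}\rangle
=\langle t_s,V_j\rangle
=\langle\omega_s,U_j\rangle.
\]
Thus $a_{S_g}=B_{S_g}^\top\omega$, where $B_{S_g}$ consists of the columns in $S_g$ and $\omega=(-\psi_{\mathrm{inner}},(\omega_s)_s)$. Moreover, $\|\omega\|^2\le J+4N^6J\le N^7$. Since $B_{S_g}(B_{S_g}^\top B_{S_g}+\eta I)^{-1}B_{S_g}^\top\preceq I$, we obtain $Q_g\le\delta^2N^7=N^{-3}$. This proves \eqref{eq:race}.

\paragraph{Step 6: The GD of the first group.}
On $\mathcal E$, the increments of $R^2$ up to time $1/L$ total at least $N/(N+1)$. The map $Q\mapsto Q/(1+Q)$ is $1$-Lipschitz on $[0,\infty)$. By \eqref{eq:Q} and \eqref{eq:race}, the predictors outside $G_1$ contribute at most $1/N$ of that total. All increments are nonnegative, so
\[
D(G_1)\ge\Bigl(1-\frac1{2L}\Bigr)\Bigl(1-\frac2N\Bigr)\ge1-\frac1L.
\]
Hence $D(G_2)\le1/L$, and $\varphi(G_1)=\varphi(G_2)$ gives $\|\varphi-D\|_1\ge1-2/L$. If $\varphi$ is nonnegative and sums to $R^2\le1$, then $\varphi(G_1)\le1/L$. Its deficit on $G_1$ is matched by an equal excess elsewhere, which gives $\|\varphi-D\|_1\ge2-4/L$.
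\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:gda} and~\ref{cor:average}}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:gda}]
In the preceding construction, replace one padding predictor by $x_0=y$. The new predictor correlation matrix $\Sigma$ has condition number at most $N^{43}$, by Step 4. With $x_0$ unattached, we still have a twisted family. Apply Lemma~\ref{lem:twist} and the symmetry at $\sigma=0$ to the output nodes $h_{i0}$. The sums $\sum_{i\in G_g}a_{i0}$ are equal for all $g$, so each is at most $1/L$.

Step 6 counts only increments up to time $1/L$. The predictor $x_0$ enters after that time with probability $1-1/L$, independently of the others. For the response $y$, therefore,
\begin{equation}\label{eq:with-y}
D(G_1)\ge(1-1/L)^2.
\end{equation}

It remains to compare $y$ with $z_0$. H\"older's inequality for the spectral measure of $\Sigma$ at coordinate $0$ gives
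\[
1=\Sigma_{00}\le\bigl((\Sigma^{1/2})_{00}\bigr)^{2/3}\bigl((\Sigma^2)_{00}\bigr)^{1/3}.
\]
By \eqref{eq:small-r}, $(\Sigma^2)_{00}\le1+N^{-2}$. Hence $z_0^\top y=(\Sigma^{1/2})_{00}\ge(1+N^{-2})^{-1/2}$, and the sine of the angle between $z_0$ and $y$ is at most $1/N$.

In any fixed order, the total increment of $G_1$ is the squared norm of an orthogonal projection of the response. Thus $D(G_1)$ is a quadratic form in the response whose matrix lies between $0$ and $I$. The nonzero eigenvalues of $z_0z_0^\top-yy^\top$ are plus and minus the sine above. Replacing $y$ by $z_0$ therefore changes $D(G_1)$ by at most $1/N\le1/L^2$. Eq.~\eqref{eq:with-y} now gives $\sum_{i\in G_1}\mathrm{GDA}_{i0}\ge1-2/L$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Take the last construction with $L=8$ and no padding. Its number $p_1$ of predictors and its condition number are polynomial in $k$. Let $\Sigma$ be the direct sum of $\lfloor p/p_1\rfloor$ copies and an identity matrix. For copy $b$, write
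\[
u^\top F_bu=(D-\varphi)(G_1^{(b)})-(D-\varphi)(G_2^{(b)})
\]
with $F_b$ symmetric. This is possible because $D$ and $\varphi$ are quadratic.

Take as response the predictor $x_0$ of copy $b$, which corresponds to a unit vector $u$. Treat the other copies as unattached. Lemma~\ref{lem:twist} and the symmetry at $\sigma=0$ give $\varphi(G_1^{(b)})=\varphi(G_2^{(b)})$. By \eqref{eq:with-y}, $\|F_b\|\ge2(7/8)^2-1>1/2$.

Let $\zeta$ be a standard normal vector in $\mathbb R^p$, and let $c_0=\min_t\E|\zeta_1^2-t|>0$. The length and direction of $\zeta$ are independent. Diagonalizing $F_b$ and conditioning on all coordinates but one gives
\[
\E|u^\top F_bu|=\frac1p\E|\zeta^\top F_b\zeta|\ge\frac{c_0\|F_b\|}{p}\ge\frac{c_0}{2p}.
\]
The groups are disjoint, so $\E\|\varphi-D\|_1\ge\sum_b\E|u^\top F_bu|\ge c_0/(4p_1)$. This is at least $k^{-C'}$ for a large absolute constant $C'$.
\end{proof}

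\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Each term of the expansion involves at most $3d+2$ indices, including $i$. Use one node for each term. The coefficients of $f$ depend on the data only through $\lambda_p$, which is computed as in Proposition~\ref{prop:existing}. This gives the stated width and size. The measure is quadratic by \eqref{eq:increment}.

Let $S_i$ consist of $i$ and the predictors entering before it. A term with $w$ distinct indices occurs in $\widehat\Delta_i(S_i)$ exactly when $i$ is the last of them to enter, which has probability $1/w$. Hence $\widehat D_i=\E\widehat\Delta_i(S_i)$. Likewise $D_i=\E\Delta_i(S_i)$, where
\[
\Delta_i(S)=R_S^2-R_{S'}^2=\beta_i^2v_i,\qquad
\beta=\Sigma_S^{-1}r_S,\qquad
v_i=1-\Sigma_{iS'}\Sigma_{S'}^{-1}\Sigma_{S'i}\in[\lambda_p,1].
\]

Write \eqref{eq:increment} as $\widehat\beta_i^2\,\widehat v_i$. Every principal submatrix of $\Sigma$ has its spectrum in $[\lambda_p,\kappa\lambda_p]$. By \eqref{eq:cheb}, $\|\widehat\beta-\beta\|\le\theta\|\beta\|$ and $|\widehat v_i-v_i|\le\theta$. Since $\lambda_p\ge1/\kappa>\theta$, every $\widehat v_i$ is positive, and so $\widehat D\ge0$. Moreover,
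\[
\sum_{i\in S}|\widehat\Delta_i(S)-\Delta_i(S)|
\le\|\widehat\beta-\beta\|\,\|\widehat\beta+\beta\|+\theta\|\widehat\beta\|^2
\le7\theta\|\beta\|^2
\le\frac{7\theta\|r_S\|^2}{\lambda_p^2}.
\]

The first $s$ predictors to enter form a uniform $s$-subset $S$, and the last of them is uniform in $S$. Also, $\E\|r_S\|^2=(s/p)\|r\|^2$. Therefore
\[
\|\widehat D-D\|_1
\le\sum_{s=1}^p\frac1s\cdot\frac{7\theta}{\lambda_p^2}\cdot\frac sp\|r\|^2
\le\frac{7\theta\lambda_1}{\lambda_p^2}R^2
\le7\theta\kappa^2R^2=\varepsilon R^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:accuracy}}\label{app:accuracy}

\begin{proof}
Remove one edge from $H_k$, and join its two ends to new vertices $o$ and $o'$, respectively. The resulting graph $H'$ has $m=2n+1$ edges. It has an Euler trail from $o$ to $o'$, because $H_k$ has an Euler circuit. It is $k$-robust by \eqref{eq:expander}, since $2n/3\ge(n+2)/2$.

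Use one predictor $(v,\alpha)$ for each vertex $v$ and each $\alpha\in\Omega_v$. There are $8n+2$ of them, and we identify $o$ and $o'$ with their single predictors. For $e=uv$, put
\[
A^\sigma_{(u,\alpha),(v,\alpha')}=(-1)^{\alpha(e)+\alpha'(e)+\sigma_e},
\]
and let all other entries be zero. The absolute row-sums are at most $32$. Define
\[
\Sigma^\sigma=I-\rho A^\sigma,\qquad
r=\tfrac12(1_o+1_{o'}),\qquad
0<\rho\le\rho_0=\min\Bigl\{\frac1{384},\frac{\kappa-1}{32(\kappa+1)}\Bigr\},
\]
and pad to $p$ predictors as before. These are data sets with condition number at most $\kappa$, and they form a twisted family. By Lemma~\ref{lem:twist}, $\varphi_o$ does not depend on $\sigma$.

Expand $R_S^2=\sum_\ell\rho^\ell r_S^\top(A_S^\sigma)^\ell r_S$ over walks. This gives $D_o(\sigma)=\sum_\ell c_\ell(\sigma)\rho^\ell$, where
\[
c_\ell(\sigma)=\frac14\sum_w\operatorname{sign}(w)\int_0^1t^{|w|-1}\,dt,
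\qquad|c_\ell(\sigma)|\le32^\ell.
\]
The sum runs over walks $w$ of length $\ell$ that visit $o$ and have both ends in $\{o,o'\}$. Here $|w|$ is the number of distinct predictors visited, and $\operatorname{sign}(w)$ is the product of the entries of $A^\sigma$ along the walk.

Let $|\sigma|$ be the weight of $\sigma$, and let $\bar c_\ell$ be the average of $(-1)^{|\sigma|}c_\ell(\sigma)$ over all twists. A walk survives this averaging exactly when its projection to $H'$ uses every edge an odd number of times. Hence $\bar c_\ell=0$ for $\ell<m$. For $\ell=m$, the projection must be an Euler trail between $o$ and $o'$.

Fix such a trail. It visits each vertex $v$ of degree four twice, say through the edge pairs $e_1,e_2$ and $e_3,e_4$. On $\Omega_v$ we have
\[
\chi(\alpha):=(-1)^{\alpha(e_1)+\alpha(e_2)}=(-1)^{\alpha(e_3)+\alpha(e_4)},
\qquad\sum_\alpha\chi(\alpha)=0.
\]
The sum over the walks projecting to this trail factors over the vertices, and $v$ contributes
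\[
\sum_{\alpha,\alpha'\in\Omega_v}\chi(\alpha)\chi(\alpha')\,t^{|\{\alpha,\alpha'\}|}=8t(1-t).
\]
All Euler trails thus contribute the same positive amount. Counting just one trail and its reversal,
\[
\bar c_m\ge\frac12\int_0^1t\,\bigl(8t(1-t)\bigr)^n\,dt
=\frac{8^n}{4(2n+1)\binom{2n}n}
\ge\frac{2^n}{4(2n+1)}\ge1.
\]

Put $g(\rho)=\sum_{j\ge0}\bar c_{m+j}\rho^j$, and let $g_0$ be its Taylor polynomial of degree $5m$. On $[0,\rho_0]$,
\[
|g-g_0|\le32^m\sum_{j>5m}12^{-j}=\frac{6^{-5m}}{11}.
\]
By the extremal property of Chebyshev polynomials, a polynomial of degree at most $5m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(3+\sqrt8)^{5m}\le6^{5m}$ at $-3$. Map $[\rho_0/2,\rho_0]$ affinely onto $[-1,1]$, which sends $0$ to $-3$. Since $g_0(0)\ge1$, some $\rho\in[\rho_0/2,\rho_0]$ has $|g_0(\rho)|\ge6^{-5m}$, and hence $|g(\rho)|\ge6^{-5m}/2$.

For this $\rho$, the average of $(-1)^{|\sigma|}(D_o(\sigma)-\varphi_o)$ equals $\rho^mg(\rho)$. Some twist therefore has
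\[
|D_o(\sigma)-\varphi_o|\ge\tfrac12(\rho_0/2)^m6^{-5m}.
\]
As $m=O(k)$, this is at least $e^{-C_\kappa k}$. It remains to choose $C''\ge5$ with $C''k\ge8n+2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rates}}\label{app:rates}

\begin{proof}
The upper bounds in the first two parts follow from Theorem~\ref{thm:upper}. For the third, compute every $R_S^2$ as in Proposition~\ref{prop:existing}. Each node is indexed by $S$ and at most three predictors, so the width is at most $p^32^p$.

For the lower bounds, use $\binom pk\ge(p/k)^k$, which is at least $p^{k/2}$ when $p\ge k^2$. In the first part, fix $L$ with $1-2/L>\varepsilon$ and apply Theorem~\ref{thm:main} with $k=\lfloor\kappa^{1/C}/L\rfloor$. Then $k^2\le p$, and $k/2\ge\kappa^{1/(2C)}$ for large $\kappa$. In the second part, apply Theorem~\ref{thm:accuracy} with the largest $k$ such that $e^{-C_\kappa k}>\varepsilon$. In the third, apply it with $k=\lfloor p/C''\rfloor$, for which $\binom pk\ge2^k$.
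\end{proof}

\end{document}
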